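\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}

\title{Optimal Data-Dependent Update Schedules\\ for Bayesian Inference with Wishart Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many node updates approximate Bayesian inference needs when the nodes to be updated may be chosen by looking at the data. The setting is a matched Gaussian latent variable model with an $N\times N$ Wishart covariance matrix and labels that are correlated with the latent variables. An algorithm may compute anything, but it sees the matrix only through at most $N^{1/4}$ adaptively chosen matrix--vector products, and it pays for every column that a round of products uses. For each mean squared error above the fixed point of approximate message passing, we prove that the minimal cost as $N\to\infty$ is the value of a sampling problem for the effective process of one node. If the fixed point has positive error and satisfies the de Almeida--Thouless (AT) condition strictly, we solve this problem asymptotically. Coming within $\varepsilon$ of the fixed-point error takes $(\tau_*+o(1))N\ln(1/\varepsilon)$ columns, with an explicit constant $\tau_*$ attained by a threshold rule. Near the AT line this is asymptotically at most one sixth of the cost of parallel message passing. For the noiseless perceptron with $d$ weights and large $N/d$, $O(d\ln(N/d))$ columns bring the error within any fixed factor, larger than one, of its fixed-point value.
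\end{abstract}

\section{Introduction}

Statistical mechanics predicts the error of Bayesian inference in large random models, and for generalized linear models with Gaussian inputs these predictions are now theorems \cite{Barbier}. Approximate message passing (AMP) turns them into algorithms whose error can be followed from one iteration to the next \cite{Rangan,BayatiMontanari,Bolthausen}. When every iteration updates all nodes, Bayesian AMP is optimal within a large class of first order methods \cite{CMW,MontanariWu}.

\c{C}akmak and Opper \cite{CO20} argued that one should go beyond the error at a single time and describe the whole trajectory of a node. For Gaussian latent variable models they derived this effective process by dynamical functional theory, computed from it the convergence rate of a parallel algorithm, and found that the rate becomes critical on the AT line. They ended by asking what happens when only one node, or a small batch, is updated at a time. Random sequential updates were later treated with the same non-rigorous method \cite{CO21,CLO22}. Rigorous descriptions exist for AMP with prescribed partial updates, where a round-robin order was found to save work \cite{OpAMP}, and for multi-pass stochastic gradient descent \cite{FanWang}.

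In all these analyses the schedule ignores the data. Many practical methods do the opposite. Residual belief propagation \cite{Elidan}, greedy coordinate descent \cite{Nutini} and working-set methods for kernel machines \cite{Platt} update the nodes that currently look most out of date. Data-dependent selection has been optimized for online learning \cite{Cui}, where an example is not revisited. For iterative inference on a fixed data set, we know of no result that says how much such a schedule can save, or which one is best. Here the law of the whole trajectory is indispensable, because the update times of a node are hitting times of its own field.

We answer both questions for the Wishart ensemble, the first of the two examples in \cite{CO20}. Our first result identifies the minimal number of updates, at every accuracy above the AMP fixed point, with the value of a control problem for a single node. The lower bound holds for all algorithms that see the covariance matrix through at most $N^{1/4}$ products. They need not act node by node or be continuous, so sorting, line searches and other global decisions are allowed. Our second result solves the control problem at high accuracy, under the strict AT condition. It gives the optimal convergence rate per update and a rule that attains it. Near the AT line this rule thresholds the \emph{product} of the changes in a node's input and output, whereas residual scheduling uses the change in output alone.

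Several tools are borrowed. Conditioning on earlier products is Bolthausen's technique \cite{Bolthausen,BayatiMontanari}, which has also given lower bounds for matrix--vector queries in linear algebra \cite{SER,BHSW}. Brownian motion as a limit of AMP fields appears in \cite{Montanari19}. The advantage of sampling a Brownian motion at level crossings is due to \AA str\"om and Bernhardsson \cite{AB}, and the rearrangement argument in Lemma~\ref{lem:track} follows \cite{HMY,LM}.

Section~2 gives the model, and Section~3 the TAP fixed point and the effective process. Section~4 defines the algorithms and the single-node problem. The results are stated in Section~5 and applied to the perceptron in Section~6. Section~7 concludes. The proofs are in the appendices.

\section{Models with Gaussian latent variables}

Let $\bm X$ be an $N\times d$ matrix with independent $\mathcal N(0,1/d)$ entries, where $N/d\to\alpha\in(0,\infty)$. Let $\bm w\sim\mathcal N(\bm 0,\bm I_d)$ be independent of $\bm X$, and put
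\begin{equation}
\bm\theta=\bm X\bm w,\qquad \bm K=\bm X\bm X^\top .
\end{equation}
Given $\bm K$, the latent vector has the law $\mathcal N(\bm0,\bm K)$. The labels $y_i$ are drawn independently from a known channel $p(\cdot\mid\theta_i)$ with values in a standard Borel space. No smoothness or log-concavity is required. Up to a rescaling, this is the model of \cite{CO20} with their ensemble (i). The task is to estimate $\bm\theta$ from $\bm y$ and $\bm K$.

For a scalar pair $\theta\sim\mathcal N(0,1)$, $y\sim p(\cdot\mid\theta)$ we assume throughout that
\begin{equation}\label{assume}
0<\E\big[\E[\theta\mid y]^2\big]<1 .
\end{equation}
Thus a label is correlated with its latent variable but does not determine it. This covers probit and logistic classification and the noiseless perceptron.

\section{The TAP fixed point and the effective process}

Let $B$ be a standard Brownian motion on $[0,1]$. Put $\theta=B_1$, draw $y\sim p(\cdot\mid\theta)$, and let $\omega$ be an independent source of private randomness. At \emph{level} $x\in[0,1)$ a node knows
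\[
\F_x=\sigma(y,\omega,B_\xi:\xi\le x).
\]
The value $B_x$ is its cavity mean and $\nu=1/(1-x)$ its cavity precision. The field of \cite{CO20} is $\rho=\nu B_x$. Let $m_x$ and $v_x$ be the mean and variance of $\theta$ given $\F_x$, and define the score and the curvature
\begin{equation}
g_x=\nu(m_x-B_x),\qquad c_x=\nu(1-\nu v_x).
\end{equation}
By the filtering equations \cite[Ch.~8]{LS}, $W_x=B_x-\int_0^xg_\xi\,d\xi$ is an $\F$-Brownian motion and $dm_x=\nu v_x\,dW_x$. Hence $g$ is a martingale:
\begin{equation}\label{dg}
dg_x=-c_x\,dW_x .
\end{equation}
The map $x\mapsto c_x$ is continuous in $L^2$, since $v_x$ is almost surely continuous and bounded in $L^4$. We set
\begin{equation}
\chi(x)=\E v_x,\qquad \Gamma(x)=\E g_x^2,\qquad \Phi(x)=\frac{x}{\alpha(1-x)},\qquad \Delta(x)=\Gamma(x)-\Phi(x).
\end{equation}
Then $\chi=1/\nu-\Gamma/\nu^2$, $\Gamma'=\E c_x^2$ and $\chi'=-\nu^2\E v_x^2$. By \eqref{assume}, $\chi'<0$ and $\Delta(0)>0$.

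Bayesian AMP moves from level $\xi_l$ to the level $\xi_{l+1}$ given by $\Phi(\xi_{l+1})=\Gamma(\xi_l)$ \cite{Rangan}. Started at $0$, it approaches the first zero $x_*$ of $\Delta$; we put $x_*=1$ if there is no zero. The equation $\Delta=0$ is the replica-symmetric equation for the TAP cavity precision. When $x_*<1$, define the \emph{gain} of a node and its second moment by
\begin{equation}\label{gain}
G=\sqrt\alpha\,(1-x_*)\,c_{x_*},\qquad \mu=\E G^2=\frac{\Gamma'(x_*)}{\Phi'(x_*)} .
\end{equation}
We have $\mu>0$ because $\E c_x=\Gamma(x)$, and $\mu\le1$ because $x_*$ is the first zero. For Wishart matrices the rate of the fixed-matrix algorithm in \cite{CO20} can be written as $\mu_\rho=\operatorname{Var}G/(1-(\E G)^2)$. So $\mu<1$ is the AT condition of that paper.

We shall use the following description of $B$. Let $o^j=a_j\theta+\zeta^j$, with constants $a_j$ and independent standard Gaussians $\zeta^j$. Put $\nu_k=1+\sum_{j\le k}a_j^2$ and $x_k=1-1/\nu_k$. Jointly with $(\theta,y)$, we may identify
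\begin{equation}\label{embed}
B_{x_k}=\frac1{\nu_k}\sum_{j\le k}a_jo^j,\qquad S^k:=\theta-\sum_{j\le k}a_j\zeta^j=\nu_k(\theta-B_{x_k}).
\end{equation}
In particular $\E[S^k\mid\F_{x_k}]=g_{x_k}$. Observations with $a_j=0$ count as part of $\omega$.

\section{The algorithms and their cost}

An \emph{algorithm} knows $\bm y$, the model and an independent random seed, and it works in rounds. In round $r$ it chooses a set $I_r\subset\{1,\dots,N\}$ and one or several vectors $\bm u$ supported on $I_r$. It then receives the products $\bm K\bm u$. Its choices, and its final estimate $\hat{\bm\theta}$, are arbitrary measurable functions of what it has seen. The numbers of rounds and of vectors in each round are fixed in advance, and $R$ denotes the total number of vectors. We put
\begin{equation}
\mathrm{cost}=\frac1N\sum_r|I_r|,\qquad \mathrm{err}=\frac1N\|\hat{\bm\theta}-\bm\theta\|^2 .
\end{equation}
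Changing the message of node $i$ requires column $i$ of $\bm K$. So the cost counts node updates in units of full sweeps, and a column used in two rounds is paid for twice.

Some bound on $R$ is necessary, since $N$ coordinate vectors reveal all of $\bm K$ at cost $1$. The model therefore excludes methods that first factorize $\bm K$, including the algorithm of \cite{CO20}.

We compare algorithms with the following problem for one node. A \emph{scheme} on $[0,x)$ consists of
\begin{itemize}
\item a deterministic grid $0=\xi_0<\xi_1<\dots<\xi_n=x$;
\item for each $k<n$, an event in $\F_{\xi_k}$ on which the node \emph{updates};
\item for each $k<n$, a \emph{plan} $(\pi_{k,l})_{l\ge k}$ of square integrable $\F_{\xi_k}$-measurable variables.
\end{itemize}
For $\xi\in[\xi_l,\xi_{l+1})$ its output is $\hat g_\xi=\pi_{k,l}$, where $\xi_k$ is the last update at or before $\xi_l$. Before the first update the output is $0$. A scheme \emph{holds} if $\pi_{k,l}$ does not depend on $l$. General plans allow the node to convey information by remaining silent.

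The scheme is \emph{feasible} if its \emph{distortion} satisfies
\begin{equation}\label{feas}
\E(g_\xi-\hat g_\xi)^2\le\Delta(\xi)\qquad\text{for all }\xi\in[0,x).
\end{equation}
Since $g$ is a martingale, this is the same as
\begin{equation}\label{feas2}
\E\big[2\hat g_{\xi_l}g_{\xi_l}-\hat g_{\xi_l}^2\big]\ge\Phi(\xi_{l+1})\qquad\text{for all }l<n .
\end{equation}
For $x<x_*$ we define
\begin{equation}
\W(x)=\inf\{\E[\text{number of updates}]:\text{feasible schemes on }[0,x)\}.
\end{equation}
In words, the node must keep a copy of its score up to date, and the permitted staleness is the gap between the two curves of the AMP recursion.

\section{The results}

\begin{theorem}\label{thm1}
Assume \eqref{assume} and let $0<x<x_*$.
\begin{enumerate}
\item[(a)] If $\Lambda<\W(x)$, every sequence of algorithms with $R\le N^{1/4}$ satisfies
\[
\PP\big(\mathrm{cost}\le\Lambda,\ \mathrm{err}\le\chi(x)\big)\to0 .
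\]
\item[(b)] If $\Lambda>\W(x)$, there is a sequence of algorithms, with $R$ independent of $N$, for which this probability tends to $1$.
\end{enumerate}
\end{theorem}

\subsection{The optimal convergence rate}

For $b\ge0$ and $\eta>0$ define
\begin{equation}\label{TJ}
T(b)=2\int_0^b\!\!\int_0^ue^{(z^2-u^2)/2}\,dz\,du,\qquad J(\eta)=\min_{b>0}\frac{1+\eta b^2}{T(b)} .
\end{equation}
The minimizer is unique, and we call it $b(\eta)$. We put $J(0)=0$. Below, expressions with denominator $T(b(\beta G^2))$ are read as $0$ when $G=0$.

\begin{theorem}\label{thm2}
Assume \eqref{assume}, $x_*<1$ and $\mu<1$. Then
\begin{equation}\label{rate}
\lim_{x\uparrow x_*}\frac{\W(x)}{\ln\frac1{x_*-x}}=\tau_*:=\max_{\beta>0}\big\{\E J(\beta G^2)-\beta\big\}.
\end{equation}
With $b=b(\beta G^2)$, the maximizer $\beta_*$ is the unique solution of $\E[G^2b^2/T(b)]=1$, and $\tau_*=\E[1/T(b)]$ at $\beta=\beta_*$. The limit is attained by schemes that hold, and hence by algorithms with one vector per round.
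\end{theorem}

The difference $\chi(x)-\chi(x_*)$ is asymptotically proportional to $x_*-x$. An excess error $\varepsilon$ therefore needs $(\tau_*+o(1))N\ln(1/\varepsilon)$ columns, where $N\to\infty$ first and $\varepsilon\to0$ afterwards. Parallel AMP multiplies $x_*-x$ asymptotically by $\mu$ in each sweep, so its constant is $1/\ln(1/\mu)$.

The optimal rule is simple. A node updates when its innovation $W$, which to leading order is its cavity mean, has moved by
\begin{equation}\label{rule}
b(\beta_*G^2)\sqrt{x_*-x}
\end{equation}
since its last update. The proof uses a version of this rule in which $\beta$ is slightly above $\beta_*$, and in which the node re-estimates its gain and restarts at long intervals.

\subsection{The neighbourhood of the AT line}

\begin{corollary}\label{corAT}
There is an absolute constant $C_0$ such that, under the assumptions of Theorem~\ref{thm2},
\[
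\Big|\tau_*-\frac{(\E|G|)^2}{6(1-\mu)}\Big|\le C_0 .
\]
Moreover, $b(\eta)\sim(6/\eta)^{1/4}$ as $\eta\to\infty$.
\end{corollary}

Since $(\E|G|)^2\le\mu$ and $1/\ln(1/\mu)\sim1/(1-\mu)$, the optimal cost is asymptotically at most one sixth of the parallel cost as $\mu\to1$. The saving is larger when the gains are uneven.

For large $\beta_*G^2$, rule \eqref{rule} is a threshold on $|G|(\delta W)^2$, where $\delta$ denotes the change since the last update. By \eqref{dg} this is proportional, to leading order, to $|\delta W\,\delta g|$. A threshold on the residual $|\delta g|$ would instead correspond to $b(\eta)\propto\eta^{-1/2}$.

\section{The noiseless perceptron}

For $y=\operatorname{sign}\theta$ and many examples per weight, most examples lie far from the decision boundary and have almost no gain. The saving is then unbounded. Let $\Theta$ be the standard normal distribution function, and put
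\[
\varrho=\Theta'/\Theta,\qquad \mathsf k=-\varrho',\qquad \mathsf m(du)=\sqrt{2/\pi}\,\Theta(u)\,du,\qquad \gamma=\int\varrho^2\,d\mathsf m .
\]

\begin{corollary}\label{corP}
Let $y=\operatorname{sign}\theta$ and $\alpha\to\infty$.
\begin{enumerate}
\item[(a)] We have $x_*<1$, $\mu\to1/2$ and
\[
\alpha\tau_*\to\max_{\beta>0}\Big\{\frac1\gamma\int J(\beta\mathsf k^2)\,d\mathsf m-\beta\Big\}\in(0,\infty).
\]
\item[(b)] For every $\delta>0$ and all large $\alpha$, some $x<x_*$ satisfies $\chi(x)\le(1+\delta)\chi(x_*)$ and $\W(x)\le C_\delta\,\alpha^{-1}\ln\alpha$.
\end{enumerate}
\end{corollary}

At high accuracy, each factor of $e$ in the excess error thus costs of order $d$ columns, against about $N/\ln2$ for parallel AMP. By (b) and Theorem~\ref{thm1}, a total of $O(d\ln\alpha)$ columns brings the error within the factor $1+\delta$ of its fixed-point value. For large $\alpha$, almost all columns are never used.

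\section{Summary and Outlook}

For Wishart covariances, the effective process of a single node determines the cost of inference under the best data-dependent schedule. The minimal number of updates is the number of samples needed to track the score within the gap of the AMP recursion. At high accuracy the tracking problem has an explicit threshold solution.

Two restrictions remain. Our lower bound allows $N^{1/4}$ products, so it covers small batches but not a greedy method that makes order $N$ separate one-node choices. Also, Lemma~\ref{lem:rep} is special to the Wishart ensemble. For the other rotation invariant ensembles of \cite{CO20}, we expect data-dependent updates to create memory terms that change the covariance of the field. We do not know the optimal rate in that case.

\appendix

\section{An exact representation of the products}

Let $\bm e_1,\dots,\bm e_R$ be orthonormal, with $R<\min(N,d)$ and with $\bm e_k$ a function of $\bm y$, the seed and $\bm K\bm e_1,\dots,\bm K\bm e_{k-1}$. Let $\bm P_k$ project onto the span of the first $k$ of them. The Cholesky recursion
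\begin{equation}\label{chol}
\bm K\bm e_k=\sum_{j\le k}\ip{\bm\ell_j}{\bm e_k}\,\bm\ell_j,\qquad h_k:=\ip{\bm\ell_k}{\bm e_k}>0,
\end{equation}
defines vectors $\bm\ell_k$. Knowing the first $k$ products is equivalent to knowing $\bm\ell_1,\dots,\bm\ell_k$.

\begin{lemma}\label{lem:rep}
There are vectors $\bm\zeta^k\sim\mathcal N(\bm0,\bm I_N)$ and scalars $s_k>0$, with $ds_k^2$ chi-squared with $d-k$ degrees of freedom, which have the following properties. They are independent of each other and of $\bm w,\bm\theta,\bm y$ and the seed. Put $\nu_0=d/\|\bm w\|^2$ and
\begin{gather}
\bm S^k=\nu_0\bm\theta-\sum_{j\le k}a_j\bm\zeta^j,\qquad a_k=\frac{\ip{\bm S^{k-1}}{\bm e_k}}{\sqrt d\,s_k},\qquad \nu_k=\nu_{k-1}+a_k^2,\label{ak}\\
\sigma_k=\sqrt{\frac{\nu_{k-1}}{\nu_k}},\qquad \kappa_k=a_k\sqrt{\frac{d}{\nu_{k-1}\nu_k}},\qquad \bm\theta^k=\bm\theta-\sum_{j\le k}\kappa_j\bm\ell_j .\label{sk}
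\end{gather}
Then, with $p_k=\sqrt{\nu_{k-1}/d}\,\ip{\bm\theta^{k-1}}{\bm e_k}$, we have $a_k=\sqrt{\nu_{k-1}}\,p_k/s_k$ and
\begin{equation}\label{resp}
h_k^2=p_k^2+s_k^2,\qquad \bm\ell_k=h_k\bm e_k+\frac{(\bm I-\bm P_k)\bm z^k}{\sqrt d},\qquad \bm z^k:=\sigma_k(a_k\bm\theta^{k-1}+\bm\zeta^k).
\end{equation}
Moreover,
\begin{equation}\label{clean}
a_k\bm\theta+\bm\zeta^k=\sqrt d\,\Big(\frac{\bm\ell_k}{\sigma_k}-s_k\bm e_k\Big)+a_k\sum_{j<k}\kappa_j\bm\ell_j+\bm P_k\bm\zeta^k .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bm v_1,\bm v_2,\dots$ be the Gram--Schmidt orthonormalization of $\bm X^\top\bm e_1,\bm X^\top\bm e_2,\dots$. Then $\bm\ell_k=\bm X\bm v_k$ solves \eqref{chol}. Let $\bm w^k$ be the part of $\bm w$ orthogonal to $\bm v_1,\dots,\bm v_k$. We define
\[
\nu_k=d/\|\bm w^k\|^2,\qquad \kappa_k=\ip{\bm w}{\bm v_k},\qquad \bm\theta^k=\bm X\bm w^k,
\]
and verify the stated formulas. Note that $\bm P_k\bm\theta^k=\bm0$.

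Condition on $\bm w,\bm\theta,\bm y$, the seed and all $\bm X^\top\bm e_j,\bm X\bm v_j$ with $j<k$. These are adaptively chosen linear observations of $\bm X$. So the block of $\bm X$ orthogonal to $\bm e_1,\dots,\bm e_{k-1}$ on the left and to $\bm w,\bm v_1,\dots,\bm v_{k-1}$ on the right still has independent $\mathcal N(0,1/d)$ entries. Therefore
\[
h_k\bm v_k=p_k\frac{\bm w^{k-1}}{\|\bm w^{k-1}\|}+s_k\bm n,\qquad \bm X\bm n=s_k\bm e_k+\frac{(\bm I-\bm P_k)\bm\zeta^k}{\sqrt d},
\]
where $\bm n$ is a unit vector orthogonal to $\bm w,\bm v_1,\dots,\bm v_{k-1}$, and $s_k$ and $\bm\zeta^k$ are fresh variables with the stated laws. The component $\bm P_k\bm\zeta^k$ is supplied by auxiliary randomness.

Put $a_k=\sqrt{\nu_{k-1}}\,p_k/s_k$ and $\sigma_k=s_k/h_k$. Applying $\bm X$ to $\bm v_k$ gives \eqref{resp}. Also $\kappa_k=\|\bm w^{k-1}\|p_k/h_k$ and $\|\bm w^k\|=\sigma_k\|\bm w^{k-1}\|$. These give \eqref{sk} and $\nu_k=\nu_{k-1}+a_k^2$.

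Since $\kappa_k\sigma_k/\sqrt d=a_k/\nu_k$, projecting $\bm\theta^k=\bm\theta^{k-1}-\kappa_k\bm\ell_k$ yields
\[
\nu_k\bm\theta^k=(\bm I-\bm P_k)(\nu_{k-1}\bm\theta^{k-1}-a_k\bm\zeta^k).
\]
By induction $\nu_k\bm\theta^k=(\bm I-\bm P_k)\bm S^k$, which gives the formula for $a_k$ in \eqref{ak}. Finally, \eqref{clean} follows from \eqref{resp}, because $h_k/\sigma_k=s_k\nu_k/\nu_{k-1}$ and $\bm P_k\bm\theta^{k-1}=a_k\sqrt d\,s_k\bm e_k/\nu_{k-1}$.
\end{proof}

\section{Proof of Theorem~\ref{thm1}}

\subsection{Small violations of feasibility}

\begin{lemma}\label{lem:slack}
Fix $\bar x<x_*$. There is a constant $C$ such that, for $x\le\bar x$ and small $\eta>0$, a scheme on $[0,x)$ with distortion at most $\Delta+\eta$ can be changed into one with distortion at most $\Delta-\eta$, using at most $C\eta$ more updates on average. The function $\W$ is finite, nondecreasing and continuous on $(0,x_*)$.
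\end{lemma}

\begin{proof}
Let $\delta_0=\min_{[0,\bar x]}\Delta>0$. Updating to $g$ at all points of a fine grid gives distortion at most $\delta_0/2$ with a fixed number $n_0$ of updates. Use this scheme with probability $4\eta/\delta_0$, and the given one otherwise, on the union of the two grids. This proves the first claim and the finiteness of $\W$.

Restricting a scheme shows that $\W$ is nondecreasing. Extending a feasible scheme from $x$ to $x'$ by keeping its last output violates \eqref{feas} by at most $\Phi(x')-\Phi(x)$. Continuity now follows from the first claim.
\end{proof}

These operations preserve the property of holding.

\subsection{From a scheme to an algorithm}

By Lemma~\ref{lem:slack}, choose $x'\in(x,x_*)$ and a scheme on $[0,x')$ with fewer than $\Lambda$ expected updates and with uniform slack in \eqref{feas}. The Brownian bridges between grid points are independent of the grid values and of $(\theta,y)$, so we absorb them into $\omega$. The decision and the plan at $\xi_k$ are then functions of $(y,\omega,B_{\xi_1},\dots,B_{\xi_k})$.

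Call a function \emph{regular} if it is a finite linear combination of products of a bounded function of $(y,\omega)$ and the indicator of a box in the $B$ variables. Approximate the plans in $L^2$ by regular functions, and the update events in probability by events with regular indicators. Thanks to the slack, the scheme remains feasible, with fewer than $\Lambda$ expected updates.

At $\xi_k$ and for $l\ge k$, let $u^{k,l}$ be the change in the planned output for interval $l$. It vanishes unless the node updates, and $\hat g_{\xi_l}=\sum_{k\le l}u^{k,l}$. List the $u^{k,l}$ in order of $k$, and discard those that lie in the $L^2$ span of their predecessors. Let $E_1,\dots,E_R$ be the orthonormalization of the rest. If the scheme holds, at most one function survives for each $k$.

In the round belonging to $\xi_k$, every node evaluates the scheme on its own label, its own $\omega_i$ and its own values of $B$, which we construct below. The set $I_r$ consists of the updating nodes, and the vectors are the surviving $u^{k,l}$. Let $\bm e_j$ be their orthonormalization. For $E_j$ belonging to $\xi_k$, put $\bar a_j=\sqrt\alpha\,\E[E_jg_{\xi_k}]$, and let $x_j$ be the levels of \eqref{embed} for these constants.

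By the martingale property, the level $x_j$ at the end of this round satisfies
\[
\Phi(x_j)=\sum_{i\le j}\bar a_i^2/\alpha=\sum_{i\le j}\E[E_ig_{\xi_k}]^2\ \ge\ \E[2\hat g_{\xi_k}g_{\xi_k}-\hat g_{\xi_k}^2]\ \ge\ \Phi(\xi_{k+1}).
\]
The first inequality holds because $\hat g_{\xi_k}$ lies in the span of $E_1,\dots,E_j$. Thus $x_j\ge\xi_{k+1}$. By the Markov property, a node that knows $o^1,\dots,o^j$ can then sample $B_{\xi_{k+1}}$ with the correct joint law. The sample is a fixed linear combination of the $o^i$, its earlier samples and a private Gaussian variable.

The algorithm uses this combination, with $\bm o^j$ computed from the right side of \eqref{clean}. There it replaces $(\nu_0,s_j,a_j)$ by $(1,1,\bar a_j)$ and drops $\bm P_j\bm\zeta^j$. We claim that, in probability,
\begin{equation}\label{claim}
a_j\to\bar a_j,\qquad \|\bm o^j-\bar a_j\bm\theta-\bm\zeta^j\|=o(\sqrt N).
\end{equation}

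Given $\nu_0$, which tends to $1$, the rows formed by $\theta_i,y_i$, the private variables and $\zeta_i^1,\dots,\zeta_i^R$ are i.i.d. Suppose \eqref{claim} holds for the earlier rounds. The computed values of $B$ are then within $o(\sqrt N)$ of the exact ones defined from these rows. Since boundaries of boxes have probability zero, the same is true of any regular function of them. So $\sqrt N\bm e_j$ is within $o(\sqrt N)$ of the vector of exact values of $E_j$, for all $j$ in the current round.

Take these $j$ in order. The law of large numbers, \eqref{ak} and \eqref{embed} give
\[
a_j\to\sqrt\alpha\,\E[E_jS^{j-1}]=\sqrt\alpha\,\E[E_jg_{x_{j-1}}]=\bar a_j ,
\]
where we used $x_{j-1}\ge\xi_k$. The second part of \eqref{claim} follows from \eqref{clean}, because $\|\bm\ell_j\|\le\|\bm X\|$ and $\|\bm P_j\bm\zeta^j\|$ are bounded in probability.

In the same way, the cost converges to the expected number of updates. As the output we take a regular approximation of $m_{x'}$. Its error converges to a number as close as we like to $\chi(x')<\chi(x)$. This proves (b).

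\subsection{From an algorithm to a scheme}

Suppose that the probability in (a) stays bounded away from zero along a subsequence. Fix a seed for which this remains true. Choose $\delta\in(0,x/2)$ with $\W(x-2\delta)>\Lambda$.

We may assume that the $R$ vectors are linearly independent. Indeed, a dependent vector can be replaced by a coordinate vector outside the current span, at a total extra cost of at most $R/N$. Let $\bm e_j$ be their orthonormalization, and let $k_r$ be the number of vectors in the first $r$ rounds, with $k_0=0$. Constants $C$ below do not depend on $N$.

\paragraph{Step 1: typical behaviour.}
With probability tending to one, the following bounds hold:
\begin{gather*}
|\nu_0-1|,\ |s_j-1|\le N^{-1/2}\ln N,\qquad \|\bm X\|\le C,\qquad \|\bm\theta\|,\ \|[\bm\zeta^1\cdots\bm\zeta^R]\|\le2\sqrt N,\\
|\ip{\bm\zeta^l}{\bm e_j}|\le\ln N\quad\text{if $l\ge j$, or if $l$ and $j$ belong to the same round.}
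\end{gather*}
The last bound holds because $\bm e_j$ is then independent of $\bm\zeta^l$. We work on this event. It gives $\|\bm S^j\|\le C\sqrt{N\nu_j}$, and hence $\nu_{j+1}\le C\nu_j$.

Let $k$ be the first index with $1+\sum_{j\le k}a_j^2\ge1/(1-x+\delta)$, and call this case A. If there is no such index, put $k=R$ and call this case B. In both cases $\sum_{j\le k}a_j^2\le C$. We discard all products after the $k$th and shorten the last round accordingly.

Put $\bm\phi^r=\sqrt d\sum_{j\le k_r}a_j\bm e_j$. For $j\le k_r$, the bounds above give
\[
|\ip{\bm S^{k_{r-1}}-\bm S^{j-1}}{\bm e_j}|\le C\sqrt R\ln N .
\]
Using \eqref{ak} and $\sum_j|a_j|\le C\sqrt R$, we obtain, uniformly in $r$,
\begin{equation}\label{info}
\frac1N\Big(2\ip{\bm\phi^r}{\bm S^{k_{r-1}}}-\|\bm\phi^r\|^2\Big)=\frac1\alpha\sum_{j\le k_r}a_j^2+o(1).
\end{equation}

\paragraph{Step 2: comparison with independent nodes.}
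Call $(\bm y,h_1,\bm z^1,\dots,h_k,\bm z^k)$ the transcript. By \eqref{chol} and \eqref{resp}, it determines everything that the algorithm has seen. Given $\nu_0$, the joint density of $\bm\theta$ and the transcript, relative to Lebesgue measure and the channel, is
\begin{equation}\label{dens}
\mathcal N(\bm\theta\mid\bm0,\bm I/\nu_0)\prod_{j\le k}f_j(h_j)\,\mathcal N\Big(\bm z^j\,\Big|\,\sigma_ja_j\Big(\bm\theta-\sum_{l<j}\kappa_l\bm\ell_l\Big),\sigma_j^2\bm I\Big).
\end{equation}
Here $f_j$ is the conditional density of $\sqrt{p_j^2+s_j^2}$, and $a_j$ is a function of $\nu_0$, $\bm\theta$, $h_j$ and the earlier transcript.

Round each $a_j$ to $a_j'\in N^{-3}\mathbb Z$, and compute $\sigma_j',\kappa_j'$ from $\nu_0$ and $\bm a'$ by \eqref{ak} and \eqref{sk}. For fixed $(\nu_0,k,\bm a')$, define a probability $\PP'$ by three changes in \eqref{dens}:
\begin{itemize}
\item the first factor becomes $\mathcal N(\bm\theta\mid\bm0,\bm I)$;
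\item each $f_j$ becomes the uniform density on an interval $[0,C]$, where $C$ bounds $\|\bm X\|$;
\item $a_j,\sigma_j,\kappa_j$ become the constants $a_j',\sigma_j',\kappa_j'$.
\end{itemize}
Under $\PP'$ the algorithm is run on the responses given by \eqref{chol} and \eqref{resp}.

On the event of Step 1, the first change alters the logarithm of the density by $O(\sqrt N\ln N)$. We also have $h_j\le C$ and $f_j\le C\sqrt N$. The third change moves each mean by $O(N^{-2})$ in norm and each $\sigma_j$ by $O(RN^{-3})$, so it alters the logarithm by $o(1)$ in total. Thus \eqref{dens} is at most $e^{o(N)}$ times the density of $\PP'$. There are only $e^{o(N)}$ choices of $(k,\bm a')$.

Define
\[
\bm o^j=\bm z^j/\sigma_j'+a_j'\sum_{l<j}\kappa_l'\bm\ell_l,\qquad \tilde{\bm\zeta}^j=\bm o^j-a_j'\bm\theta .
\]
Under $\PP'$ the rows
\[
Z_i=(Z_i^0,\dots,Z_i^{k+1})=(y_i,o_i^1,\dots,o_i^k,\theta_i)
\]
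are i.i.d.\ copies of the scalar model \eqref{embed} with constants $a_j'$. They are independent of $\bm h=(h_j)$. The transcript up to step $j$ is a function of $\bm h$ and the blocks $\bm Z^0,\dots,\bm Z^j$. Let $x_j$ be the levels of this scalar model; they stay bounded away from $1$.

From now on, define $\bm\phi^r$ with $a_j'$, and put $\bm S^j=\bm\theta-\sum_{l\le j}a_l'\tilde{\bm\zeta}^l$. On the event of Step 1 this changes these vectors by $O(\ln N)$ in norm, so \eqref{info} persists, with right side $\Phi(x_{k_r})+o(1)$.

By the density bound, there are $\nu_0,k,\bm a'$ and an event $\mathcal E$ with $\PP'(\mathcal E)\ge e^{-o(N)}$ such that, along a further subsequence, one of the following holds.
\begin{itemize}
\item[A.] $x_k\ge x-\delta-o(1)$. On $\mathcal E$, the cost is at most $\Lambda+o(1)$ and \eqref{info} holds for all $r$.
\item[B.] $x_k\le x-\delta+o(1)$. On $\mathcal E$, $\mathrm{err}\le\chi(x)$.
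\end{itemize}

\paragraph{Step 3: fixing the plans in advance.}
Fix a large integer $M$, and let $[\cdot]$ round to the nearest point of $M^{-1}\mathbb Z\cap[-M,M]$. Consider case A. Expand $\bm\phi^r$ in the algorithm's vectors. For $r'\le r$, let $\bm\psi^{r',r}$ be the part of the expansion that comes from the first $r'$ rounds. If $r'$ is the last round up to $r$ with $i\in I_{r'}$, then $\phi^r_i=\psi_i^{r',r}$. If there is no such round, then $\phi_i^r=0$.

The vector $\bm\psi^{r',r}$ may depend on later rounds. However, it lies in a subspace of dimension at most $R$ that is known at the start of round $r'$. As $\bm\psi$ ranges over this subspace, the rounded vector $[\bm\psi]$ is determined by the sides of $2M^2N$ hyperplanes. It therefore takes at most $(2M^2N+1)^R$ values, which we list in lexicographic order.

Record the position of $[\bm\psi^{r',r}]$ in its list for every pair $r'\le r$. There are at most $(2M^2N+1)^{R^3}=e^{o(N)}$ possible records. Shrink $\mathcal E$ so that the record is constant on it and still $\PP'(\mathcal E)\ge e^{-o(N)}$.

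For this fixed record, the listed vectors are functions of the transcript before round $r'$. (Use $\bm0$ if a list is too short.) Define the \emph{action} of node $i$ in round $r'$ as the indicator of $i\in I_{r'}$ together with the $i$th entries of these vectors, for all $r\ge r'$. These actions specify updates and plans. On $\mathcal E$ they give node $i$ the output $[\phi^r_i]$ in round $r$.

In case B the only action is $[\hat\theta_i]$, taken at the end. In both cases, write $A_i^j$ for the action, possibly empty, taken after block $\bm Z^j$ has been seen.

\paragraph{Step 4: reduction to one node.}
Let $\tilde\PP=\PP'(\cdot\mid\mathcal E)$, so that $\KL(\tilde\PP\|\PP')=o(N)$. Let $\tilde Q$ be the law under $\tilde\PP$ of $(Z_I^0,A_I^0,Z_I^1,A_I^1,\dots,Z_I^{k+1})$, for an independent uniform index $I$.

Define a second law $Q$ as follows. Each action has the same conditional law given the past as under $\tilde Q$. Each $Z^j$ has its conditional law given $Z^{<j}$ in the scalar model. Thus $Q$ describes one node of Section~3 that chooses its actions causally, with private randomness.

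Use the chain rule for relative entropy, its convexity, and its superadditivity when the reference measure is a product. They give
\begin{align*}
\KL(\tilde Q\|Q)&\le\frac1N\sum_{i,j}\tilde\E\,\KL\Big(\tilde\PP(Z_i^j\in\cdot\mid\bm h,\bm Z^{<j})\,\Big\|\,\PP'(Z_i^j\in\cdot\mid Z_i^{<j})\Big)\\
&\le\frac1N\KL(\tilde\PP\|\PP')=o(1).
\end{align*}
By Pinsker's inequality, $\tilde Q$ and $Q$ are $o(1)$ apart in total variation.

Let $S$ be $\theta$ or any $S^j$. Under $Q$ it is centered Gaussian with bounded variance. For a small fixed $\lambda>0$, the entropy inequality gives
\begin{equation}\label{UI}
\E_{\tilde Q}[S^2;|S|>M]\le\frac1\lambda\Big(\KL(\tilde Q\|Q)+\ln\E_Q\,e^{\lambda S^2\mathbf 1\{|S|>M\}}\Big).
\end{equation}
The right side is small for large $M$ and $N$, uniformly in $j$. The same bound holds with any other truncation level in place of $M$. Hence expectations of functions bounded by $C(1+S^2)$ differ by $o(1)$ under the two laws.

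\paragraph{Step 5: the contradiction.}
Fix $\eta>0$. For all real $S$ and $\phi$,
\begin{equation}\label{clip}
|S-[\phi]|\le|S-\phi|+M^{-1}+(|S|-M)_+ .
\end{equation}

In case A, let the node ignore all of its updates after the first $n_1$. Under $\tilde Q$ this affects an event of probability at most $(\Lambda+o(1))/n_1$, and all outputs are bounded by $M$. Choose $M$ large, then $n_1$, then $N$. Averaging \eqref{info} under $\tilde\PP$ and using \eqref{UI}, \eqref{clip} and Step 4, we find that the output $\hat g^r$ of round $r$ satisfies
\[
\E_Q\big(S^{k_{r-1}}-\hat g^r\big)^2\le\E_Q\big(S^{k_{r-1}}\big)^2-\Phi(x_{k_r})+\eta\qquad\text{for all }r .
\]
The number of updates is bounded by $n_1$, so its mean under $Q$ is at most $\Lambda+\eta$.

Under $Q$, the conditional mean of $S^{k_{r-1}}$ is $g_{x_{k_{r-1}}}$. So the last display is \eqref{feas2} up to $\eta$, on the grid $(x_{k_r})$. Rounds at equal levels can be merged by keeping the last update. Restricting to $[0,x-2\delta)$ and applying Lemma~\ref{lem:slack} gives $\W(x-2\delta)\le\Lambda+C\eta$. This is false for small $\eta$.

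In case B the same estimates give $\E_Q(\theta-[\hat\theta])^2\le\chi(x)+\eta$. But under $Q$ the estimate is $\F_{x_k}$-measurable, so its error is at least $\chi(x-\delta/2)$ for large $N$. This is also a contradiction for small $\eta$, and (a) is proved. \qed

\section{Proof of Theorem~\ref{thm2} and Corollary~\ref{corAT}}

\subsection{The function $J$}

Put $\tilde T(u)=T(\sqrt u)$. Then
\[
\tilde T'(u)=\int_0^1e^{-u(1-z^2)/2}\,dz .
\]
So $\tilde T$ is increasing and strictly concave. It satisfies $\tilde T(u)=u-u^2/6+O(u^3)$ at $0$ and $\tilde T(u)\sim\ln u$ at infinity. The minimum in \eqref{TJ} therefore exists, and $u=b(\eta)^2$ solves
\[
\tilde T(u)/\tilde T'(u)-u=1/\eta .
\]
The left side is strictly increasing. Hence $b(\eta)$ is unique and decreases continuously from $\infty$ to $0$. The function $J$ is concave, and $J'=b^2/T(b)$ decreases strictly from $\infty$ to $1$.

As $\eta\to\infty$ we get $u=\sqrt{6/\eta}+O(1/\eta)$ and $J=\eta/\tilde T'(u)=\eta(1+u/3)+O(1)$. For small $\eta$, try $b=\eta^{-1/2}$ in \eqref{TJ}. Together these give
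\begin{equation}\label{Jbounds}
\sup_{\eta\ge0}\big|J(\eta)-\eta-\sqrt{2\eta/3}\big|<\infty,\qquad J(\eta)\le\frac{C}{\ln(1/\eta)}\quad(\eta\le1/4).
\end{equation}

The derivative of $\E J(\beta G^2)-\beta$ is $\E[G^2b^2/T(b)]-1$. Differentiation under the expectation is allowed because $\eta J'(\eta)\le J(\eta)$. The derivative decreases strictly from $+\infty$ to $\mu-1<0$, which proves the statements about $\beta_*$.

By \eqref{Jbounds}, $\tau_*$ differs by at most an absolute constant from
\[
\sup_{\beta>0}\big\{\sqrt{2\beta/3}\;\E|G|-(1-\mu)\beta\big\}=\frac{(\E|G|)^2}{6(1-\mu)} .
\]
This proves Corollary~\ref{corAT}.

\subsection{Tracking a Brownian motion}

We use the logarithmic time $t$ defined by $\xi(t)=x_*-e^{-t}$. For a constant $z$, the process $Y_t=e^{t/2}(W_{\xi(t)}-z)$ has the generator $\mathcal L=\frac12\partial^2+\frac12Y\partial$. With $T$ extended as an even function,
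\begin{equation}\label{gen}
\mathcal LT=1,\qquad \mathcal LY^2=1+Y^2 .
\end{equation}

\begin{lemma}\label{lem:track}
Let $\eta>0$. On $[t_0,t_0+L]$, consider any scheme with output $\pi_t$, a free initial plan, and $n$ further updates. Then
\[
\E\Big[n+\eta\int_{t_0}^{t_0+L}e^t\big(W_{\xi(t)}-\pi_t\big)^2dt\ \Big|\ \F_{\xi(t_0)}\Big]\ge(J(\eta)-\eta)L-1 .
\]
\end{lemma}

\begin{proof}
We first show that it is optimal to hold the value of $W$ at the last update. Number the grid intervals $k=1,\dots,k_0$. Let $\varphi_k$ be the Gaussian density of the increment of $W$ over interval $k$. If $W=z$ at its start and the output is $\pi_k$, its expected cost is $q_k(z-\pi_k)^2$, with $q_k>0$, plus a constant that no decision affects.

Dropping these constants, the optimal remaining cost with current plan $\pi$ satisfies $V^\pi_{k_0+1}=0$ and
\begin{align*}
V_k^\pi(z)&=\min\big\{1+U_k,\ q_k(z-\pi_k)^2+\varphi_k*V_{k+1}^\pi(z)\big\},\\
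U_k&=\inf_\pi\big\{q_k(z-\pi_k)^2+\varphi_k*V_{k+1}^\pi(z)\big\}.
\end{align*}
By translation invariance, $U_k$ does not depend on $z$. Put $U_{k_0+1}=-1$ and $H_k^\pi=1+U_k-V_k^\pi$. Then $H^\pi_{k_0+1}=0$ and
\begin{equation}\label{Hrec}
H_k^\pi(z)=\big[U_k-U_{k+1}-q_k(z-\pi_k)^2+\varphi_k*H_{k+1}^\pi(z)\big]_+ .
\end{equation}
These functions are bounded and compactly supported. For the zero plan, $H_k^0$ is symmetric decreasing, by induction.

Let $A^*$ be the centered interval with the same measure as a set $A$ of finite measure. We claim that
\begin{equation}\label{major}
\int_AH_k^\pi\le\int_{A^*}H_k^0\qquad\text{for all }A\text{ and }\pi .
\end{equation}
Riesz's inequality \cite[Thm.~3.7]{LL} states that $\iint f(z)\varphi(z-z')h(z')\,dz\,dz'$ does not decrease when the nonnegative functions $f,\varphi,h$ are replaced by their symmetric decreasing rearrangements. Assume \eqref{major} for $k+1$. By the layer cake formula, the rearrangement of $H^\pi_{k+1}$ then has no larger an integral than $H^0_{k+1}$ against any nonnegative symmetric decreasing function. Applying this to $\varphi_k*\mathbf 1_{A^*}$ and to $\varphi_k$ gives
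\begin{equation}\label{conv}
\int_A\varphi_k*H_{k+1}^\pi\le\int_{A^*}\varphi_k*H_{k+1}^0,\qquad \varphi_k*H_{k+1}^\pi(z)\le\varphi_k*H_{k+1}^0(0).
\end{equation}
Also $\int_A(z-\pi_k)^2dz\ge\int_{A^*}z^2dz$. Apply these bounds to the part of $A$ on which the bracket in \eqref{Hrec} is positive. This proves \eqref{major} for $k$. By the second inequality in \eqref{conv}, the infimum defining $U_k$ is attained by the constant plan $\pi\equiv z$.

It therefore suffices to consider $Y_t=e^{t/2}(W_{\xi(t)}-\pi_t)$ started at $0$ and reset to $0$ at each update. Write $b=b(\eta)$ and $J=J(\eta)$. By the definition of $J$, the function $JT(Y)-\eta Y^2$ is at most $1$, with equality at $\pm b$. Let $f$ equal this function on $[-b,b]$, and let $f=1$ outside. Then $f\le1$, $f(0)=0$, and $f'$ is bounded and Lipschitz.

By \eqref{gen}, $\mathcal Lf+\eta(1+Y^2)=J$ for $|Y|<b$. Since $f'(b)=0$ and $f''(b-)\le0$, we have $\eta(1+b^2)\ge J$. So $\mathcal Lf+\eta(1+Y^2)\ge J$ for $|Y|>b$ as well. Each reset lowers $f(Y)$ by at most $1$, and It\^o's formula gives
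\[
1\ge\E f(Y_{t_0+L})\ge JL-\eta\,\E\!\int_{t_0}^{t_0+L}(1+Y_t^2)\,dt-\E n . \qedhere
\]
\end{proof}

\subsection{Matching bounds}

Fix $L$ and consider a window $[t_0,t_0+L]$. Below, $o(1)$ refers to $t_0\to\infty$ and is uniform over the window and over schemes. Let $c_0$ be the curvature at $\xi(t_0)$, and put
\[
G_0=c_0/\sqrt{\Phi'(x_*)},\qquad g^{\rm lin}_\xi=g_{\xi(t_0)}-c_0\big(W_\xi-W_{\xi(t_0)}\big).
\]
By \eqref{dg}, \eqref{gain} and the $L^2$ continuity of $c$, we have $G_0\to G$ in $L^2$ and
\begin{equation}\label{lin}
\E\big(g_{\xi(t)}-g^{\rm lin}_{\xi(t)}\big)^2=o(e^{-t}),\qquad \Delta(\xi(t))=\Phi'(x_*)\,e^{-t}\,(1-\mu+o(1)).
\end{equation}

\paragraph{Lower bound.}
Take a feasible scheme whose range contains the window, and add the ends of the window to its grid. By \eqref{lin},
\[
e^t\,\E(g^{\rm lin}-\hat g)^2/\Phi'(x_*)\le1-\mu+o(1).
\]
When $c_0\ne0$, write $(g^{\rm lin}-\hat g)^2=c_0^2(W-\pi)^2$. This turns the scheme into one that tracks $W$. Apply Lemma~\ref{lem:track} conditionally on $\F_{\xi(t_0)}$, with $\eta=\beta_*G_0^2$. When $c_0=0$ the resulting inequality is trivial. The number $n$ of updates inside the window thus satisfies
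\[
\E n+\beta_*L(1-\mu+o(1))\ge L\,\E\big[J(\beta_*G_0^2)-\beta_*G_0^2\big]-1 .
\]
This says that $\E n\ge L(\tau_*-o(1))-1$. Summing over disjoint windows shows that the lower limit in \eqref{rate} is at least $\tau_*-1/L$. Now let $L\to\infty$.

\paragraph{Upper bound.}
Fix $\beta>\beta_*$, so that $\E[G^2b^2/T(b)]=1-\delta$ with $\delta>0$ when $b=b(\beta G^2)$. On the window, use the threshold $b=b(\beta G_0^2)$. Let $Y$ be the diffusion driven by $W$ as above, reset to $0$ whenever it reaches $\pm b$.

By \eqref{gen}, a cycle has mean length $T(b)$, and the mean integral of $1+Y^2$ over a cycle is $b^2$. Use $\omega$ to start $Y$ in its stationary law. Then, given $G_0$, we have $\E Y_t^2=b^2/T(b)-1$ for all $t$, and the mean number of resets is $L/T(b)$.

Define
\[
\hat g_{\xi(t)}=g^{\rm lin}_{\xi(t)}+c_0e^{-t/2}Y_t ,
\]
and $\hat g=g^{\rm lin}$ if $c_0=0$. This process is constant between resets. The functions $G_0^2b^2/T(b)$ and $1/T(b)$ are continuous in $G_0$ and bounded by $C(1+G_0^2)$. So \eqref{lin} gives
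\[
\E(g-\hat g)^2=\Phi'(x_*)\,e^{-t}\,(1-\mu-\delta+o(1)),
\]
which is below $\Delta$ with a uniform margin on the window when $t_0$ is large.

Sample $\hat g$ on a grid that is fine enough for this margin. Update at the start of the window, and at each grid point at which $\hat g$ has changed. This is a scheme that holds and satisfies \eqref{feas} on the window. Its expected number of updates is at most
\[
1+L\big(\E[1/T(b(\beta G^2))]+o(1)\big).
\]
Join such windows, and cover the initial range at a finite cost by Lemma~\ref{lem:slack}. Letting $L\to\infty$ and $\beta\downarrow\beta_*$ shows that the upper limit in \eqref{rate} is at most $\tau_*$. \qed

\section{Proof of Corollary~\ref{corP}}

At precision $\nu>1$, the variable $u=y\sqrt\nu B_x$ has the density $2\Theta(u)\,\mathcal N(u\mid0,\nu-1)$. Moreover $g=y\sqrt\nu\,\varrho(u)$ and $c=\nu\,\mathsf k(u)$. For every $\mathsf m$-integrable function $F$, dominated convergence gives
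\[
\sqrt\nu\,\E F(u)\to\int F\,d\mathsf m\qquad(\nu\to\infty).
\]
Thus $\Gamma\sim\gamma\sqrt\nu$, $\chi\sim1/\nu$ and $x_*<1$. Since $\Gamma\ge\Gamma(0)>0$, the precision $\nu_*=1/(1-x_*)$ tends to infinity with $\alpha$. The equation $\nu_*-1=\alpha\Gamma$ then gives $\sqrt{\nu_*}\sim\gamma\alpha$.

(a) We have $d\Gamma/d\nu=\E\,\mathsf k(u)^2\sim\nu^{-1/2}\int\mathsf k^2d\mathsf m$. Comparing with $\Gamma\sim\gamma\sqrt\nu$ shows that $\int\mathsf k^2d\mathsf m=\gamma/2$. Since $G=\sqrt\alpha\,\mathsf k(u)$, it follows that $\mu\to1/2$. Rescaling $\beta$ gives
\[
\alpha\tau_*=\max_{\beta>0}\{\alpha\,\E J(\beta\mathsf k(u)^2)-\beta\}.
\]
The function $\mathsf k$ is bounded and has a Gaussian tail at $+\infty$. By \eqref{Jbounds}, $J(\beta\mathsf k^2)=O(u^{-2})$ there, so $J(\beta\mathsf k^2)$ is $\mathsf m$-integrable. The concave functions being maximized therefore converge pointwise to the one in the corollary. That limit vanishes at $\beta=0$, has infinite slope there, and has slope tending to $-1/2$ at infinity. Its maximum is thus positive and attained in the interior, and the maxima converge.

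(b) Fix a small $\epsilon>0$ and use the precisions $\nu_k=(1+\epsilon)^k$ as the grid. Put $\Gamma_A(\nu)=\E[g^2;|u|\le A]$. Choose $A$ so that $\Gamma_A(\nu)\ge(1-\epsilon)\gamma\sqrt\nu$ for large $\nu$. For all $\nu\ge1$ we also have $\Gamma_A(\nu)\ge\sqrt\nu/C$ and $\PP(|u|\le A)\le C/\sqrt\nu$.

At $\nu_k$, let a node with $|u|\le A$ update with probability
\[
P_k=\frac{\nu_{k+1}}{\alpha\,\Gamma_A(\nu_k)} .
\]
Its plan is its current score for the next interval, and $0$ afterwards. For large $\alpha$, we have $P_k\le1$ as long as $\sqrt{\nu_k}\le\gamma\alpha(1-\epsilon)/(1+\epsilon)$. The left side of \eqref{feas2} equals $P_k\Gamma_A(\nu_k)=\nu_{k+1}/\alpha$, so the scheme is feasible.

Each level costs $P_k\,\PP(|u|\le A)\le C/\alpha$, and there are $O(\ln\alpha)$ levels. The scheme reaches the precision $(1-5\epsilon)\nu_*$. Since $\chi\sim1/\nu$, taking $\epsilon$ small in terms of $\delta$ completes the proof. \qed

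\end{document}
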